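\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newcommand{\bP}[1]{\mathbb{P}\left[#1\right]}
\newcommand{\bE}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\ind}[1]{\mathbf{1}\left[#1\right]}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}

\title{Non-monotone response times under the power-of-$d$ load balancing
strategy: Sharp bounds for heterogeneous servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study $K$ heterogeneous first-come first-serve servers fed by a Poisson
stream under the power-of-$d$ policy, with uniform sampling and random
tie-breaking. For $d=2$, Izagirre and Makowski showed that unequal speeds make
the mean response time decrease at small arrival rates. We determine how far
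this decrease can go. Fix $d\ge2$ and let the speeds lie within a ratio
$\kappa$ of each other. Over all $K$, all arrival rates and all job requirement
distributions with finite mean, the largest factor by which the mean response
time can fall below its empty-system value is asymptotic to
$(d-1)^2\kappa\log\log\kappa/\log\kappa$ as $\kappa\to\infty$. We also find the
order of this factor for every $K$; it is $\kappa^{1-1/d}$ when
$K\ge\kappa^{1/d}$. Two further constructions show that there need not be a
single dip. For $d=2$, with suitably chosen servers and hyperexponential
requirements, the mean response times at finitely many given arrival rates can
be put in any order. Under join-the-shortest-queue with at least six servers
and exponential requirements, one sufficiently slow server among identical ones
produces as many rises and falls as desired.
\end{abstract}

\section{Introduction}
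\label{sec:intro}

Many service facilities consist of parallel servers, each with its own queue,
and a dispatcher which routes jobs on arrival. The join-the-shortest-queue
(JSQ) policy inspects every queue before deciding. The cheaper policy $SQ(d)$
inspects $d$ queues drawn at random and picks the shortest of these. Neither
policy needs to know how fast the servers are.

For identical servers the benefits of $SQ(d)$ have been understood since the
work of \citet{VDK} and \citet{Mitz} on exponential job requirements;
\citet{BLP} treat heavy-tailed ones. With {\em unequal} servers, attention has
gone mostly to high loads and large systems. Stability conditions are given by
\citet{FC}, \citet{Bramson} and \citet{HM}. Large systems are analyzed, and
speed-aware variants proposed, by \citet{MM} and \citet{Gardner}.

\citet{IM} uncovered a different effect of heterogeneity at the other end of
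the load range. Let $R(\lambda)$ be the mean response time under $SQ(2)$ at
arrival rate $\lambda$, with first-come first-serve (FCFS) servers of
capacities $C_1,\ldots,C_K$ and a job requirement $\sigma$ having an
exponential moment. By the light traffic method of \citet{RS} they obtained
\begin{equation}
R(0+)=\frac{\Gamma}{K}\,\bE{\sigma},\qquad
R'(0+)=-\frac{(\bE{\sigma})^2}{K-1}
\left(\frac1K\sum_{k=1}^K\frac1{C_k^2}-\frac{\Gamma^2}{K^2}\right),
\qquad \Gamma=\sum_{k=1}^K\frac1{C_k}.
\label{eq:IM}
\end{equation}
Thus a little more traffic {\em lowers} the mean response time whenever the
capacities differ. They asked how large the decrease is, and answered in terms
of the slope: for a given $\Gamma$, it is steepest in the limit of one slow
server and $K-1$ infinitely fast ones. A slope at the origin does not tell how
low the curve goes, nor how often it turns. To our knowledge neither question
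has been answered since.

In this paper we address both. Fix $d$, and let $\kappa$ bound the ratio of
any two capacities. We prove lower bounds on $R(\lambda)$ which hold at
{\em every} arrival rate and for {\em every} requirement distribution with
finite mean, and we match them by examples with two speeds and exponential
requirements. This gives the largest possible value of the ratio of the
empty-system response time to $R(\lambda)$, up to constant factors, for all $K$
and $\kappa$. Its supremum over $K$ is asymptotic to
\[
(d-1)^2\,\frac{\kappa\log\log\kappa}{\log\kappa}\qquad(\kappa\to\infty).
\]
We then show that under $SQ(2)$, once the servers and the requirement
distribution may be chosen, the values of $R$ at finitely many arrival rates
can come in any order. Repeated rises and falls occur even under JSQ with six
exponential servers.

Other failures of monotonicity have been reported recently. \citet{LZ} show
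that stability need not be monotone in the arrival rate within a general class
of dispatching policies. \citet{Shmalo} constructs single-server queues whose
mean workload rises and falls many times as the modulation of the input is
accelerated. The mechanisms there are different from ours. The use of light
traffic to build counterexamples about JSQ goes back to \citet{Whitt}.

The results are stated in Section~\ref{sec:main} and discussed in
Section~\ref{sec:disc}. Section~\ref{sec:review} collects standard facts. The
upper bounds on the ratio are derived in Sections~\ref{sec:aux}
and~\ref{sec:upper}, the matching examples are built in Sections~\ref{sec:few}
and~\ref{sec:many}, and the two are combined in Section~\ref{sec:combine}. The
main lemma behind the upper bounds is proved in Section~\ref{sec:backlog}.
Sections~\ref{sec:order}--\ref{sec:jsq} deal with the shape of the curve. Three
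supporting arguments are placed in Appendices A--C.

\section{Main results}
\label{sec:main}

Logarithms are natural, and $a\sim b$ means that $a/b\to1$. Unless stated
otherwise, $d\ge2$ is fixed and constants may depend on it.

\subsection{Model and assumptions}

There are $K\ge d$ FCFS servers with unlimited buffers, and server $k$ has
capacity $C_k>0$. Jobs arrive as a Poisson process of rate $\lambda$. Their
requirements are i.i.d.\ copies of a random variable $\sigma>0$ with
distribution $F$ and finite mean. Each job draws a {\em sample} of $d$ distinct
servers, uniformly and independently of everything else. It joins a sampled
server holding the fewest jobs, with ties broken uniformly. The case $d=2$ is
the model of \citet{IM}, and $d=K$ is JSQ.

The system regenerates when an arrival finds it empty. We call it {\em stable}
if the regeneration cycle has finite mean, and then $R(\lambda)\in(0,\infty]$
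denotes the stationary mean response time. Otherwise we put
$R(\lambda)=\infty$. A job which enters an empty system has mean response time
\[
R_0=\frac{\Gamma}{K}\,\bE{\sigma}.
\]
This is the value $R(0+)$ in (\ref{eq:IM}).

\subsection{Evaluating the largest gain}

We call $R_0/R(\lambda)$ the {\em gain} at arrival rate $\lambda$, and set
\[
G_d(K,\kappa)=\sup\frac{R_0}{R(\lambda)} .
\]
The supremum is over all $\lambda>0$, all $F$, and all capacities with
$\max_kC_k\le\kappa\min_kC_k$. The first result gives its order of magnitude.

\begin{proposition}
\label{prop:order}
For each $d\ge2$ there is a constant $c_d\ge1$ such that, for all $K\ge d$ and
$\kappa\ge2$,
\[
\frac{\Phi}{c_d}\le G_d(K,\kappa)\le c_d\,\Phi
\qquad\mbox{with}\qquad
\Phi=\frac{\kappa}{\min(K,\kappa^{1/d})+\log\kappa/\log K}.
\]
\end{proposition}

The second result identifies the leading constants.

\begin{proposition}
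\label{prop:sharp}
Fix $d\ge2$ and let $\kappa\to\infty$. Then
\begin{equation}
\sup_{K\ge d}G_d(K,\kappa)\sim(d-1)^2\,\frac{\kappa\log\log\kappa}{\log\kappa}.
\label{eq:sup}
\end{equation}
Moreover, if $K=K(\kappa)\to\infty$, then
\begin{align}
G_d(K,\kappa)&\sim(d-1)^2\,\frac{\kappa\log K}{\log\kappa}
&&\mbox{when } K\log K=o(\log\kappa),
\label{eq:smallK}\\
G_d(K,\kappa)&\sim(d-1)\,\frac{\kappa}{K}
&&\mbox{when } \log\kappa=o(K\log K)\mbox{ and }K=o(\kappa^{1/d}).
\label{eq:midK}
\end{align}
\end{proposition}

The examples behind both propositions use exponential requirements and only
the two capacities $1$ and $\kappa$. For (\ref{eq:sup}) and (\ref{eq:smallK})
exactly one server is slow.

\subsection{The shape of the curve}

We next ask how often $R$ can change direction, beginning with $SQ(2)$.

\begin{proposition}
\label{prop:any}
Let $d=2$, and let $\lambda_1,\ldots,\lambda_n$ be distinct positive numbers
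listed in any order. For every sufficiently large $K$ there is a system with
$K-1$ identical servers, one slower server and a hyperexponential distribution
$F$ for which
\[
R(\lambda_1)<R(\lambda_2)<\cdots<R(\lambda_n)<\infty .
\]
In these systems the loads $\lambda_i\bE{\sigma}/\sum_kC_k$ tend to zero as
$K\to\infty$.
\end{proposition}

Under JSQ, oscillations need neither many servers nor a special distribution.

\begin{proposition}
\label{prop:jsq}
Let $d=K\ge6$ and let $F$ be exponential. Suppose that $K-1$ servers are
identical and the remaining one is $\kappa$ times slower. For every $M\ge1$ and
all sufficiently large $\kappa$, there are rates
$\lambda_1<\lambda_2<\cdots<\lambda_{2M}$ with
\[
R(\lambda_1)<R(\lambda_2)>R(\lambda_3)<R(\lambda_4)>\cdots<R(\lambda_{2M})<\infty .
\]
\end{proposition}

\section{Discussion}
\label{sec:disc}

\paragraph{Where the logarithms come from}
The following heuristic guides the proofs. Take one server of capacity $1$ and
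$K-1$ servers of capacity $\kappa$, with $\lambda$ close to $K\kappa$. The
dispatcher avoids the slow server only because its queue is long. When that
queue holds $n$ jobs, it can grow only if $d-1$ fast queues have also reached
$n$. This takes $(d-1)n$ arrivals, each of which has probability about
$K^{1-d}$ of coming before a departure from these queues. The slow queue
settles where $\kappa K^{-(d-1)^2n}\approx1$. If this backlog dominates the
population, Little's law gives $R(\lambda)\approx n/(K\kappa)$, whereas
$R_0\approx1/K$. The gain is then $\kappa/n$, which is (\ref{eq:smallK}).

\paragraph{The role of $K$}
For $d=2$ the largest gain is of order $\kappa/\log\kappa$ when $K$ is fixed.
It peaks at some $K=(\log\kappa)^{1+o(1)}$, and then declines to order
$\sqrt\kappa$, where it stays. So the effect survives in large systems,
although the slope in (\ref{eq:IM}) carries a factor $1/(K-1)$. On the other
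hand, an analysis which first lets $K\to\infty$ would miss its true size by
nearly a factor $\sqrt\kappa$.

\paragraph{One slow server is extremal}
The configurations which \citet{IM} found to give the steepest initial slope
also give the deepest dip, in the asymptotic sense of (\ref{eq:sup}). Neither
intermediate speeds nor other requirement distributions improve the constant.
When $K$ is prescribed the best example can be different: for (\ref{eq:midK})
we use $d-1$ slow servers.

\paragraph{The role of $F$}
Proposition~\ref{prop:any} balances the decrease caused by the slow server
against the waiting caused by rare long jobs. \citet{IM} also give a formula
for $R''(0+)$ in which only $\bE{\sigma}$ appears. Its derivation equates
response time with service time even when both sampled servers are busy, and so
leaves this waiting out. Our proofs use neither that formula nor
(\ref{eq:IM}).

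\paragraph{What remains open}
We do not identify the leading constant of $G_d(K,\kappa)$ outside the ranges
in (\ref{eq:smallK}) and (\ref{eq:midK}). The relative differences produced in
Proposition~\ref{prop:any} are small, of order $K^{-1/2}$. We do not know
whether $R$ can have more than one dip when $d=2$ and $F$ is exponential.

\section{Review of some steady-state relations}
\label{sec:review}

Consider a stable system in steady state. Let $Q_k$ be the number of jobs and
$U_k$ the unfinished work at server $k$. Write
\[
x=\frac\lambda K,\qquad u_k=\bP{Q_k>0},\qquad N=\sum_{k=1}^K\bE{Q_k}.
\]
Let $\alpha_k$ be the rate at which jobs join server $k$. It is a function of
the queue lengths. Since server $k$ is sampled at rate $dx$, we always have
$\alpha_k\le dx$, and $\alpha_k\ge x$ when $Q_k=0$.

\subsection{Conservation laws}

Little's law and the fact that Poisson arrivals see time averages \citep{BB}
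give
\begin{equation}
N=\lambda R(\lambda),\qquad
\bE{\alpha_k}\bE{\sigma}=C_ku_k,\qquad
\bE{(Q_k-1)^+}=\frac{\bE{\alpha_kU_k}}{C_k}.
\label{eq:little}
\end{equation}
Routing ignores requirements. We may therefore, when convenient, draw each
requirement at the start of service from an i.i.d.\ list attached to the
server.

\subsection{Domination by independent queues}
\label{subsec:dom}

The system can also be built by offering the servers independent Poisson
streams of candidate jobs of rate $dx$, and admitting a candidate at server $k$
with probability $\alpha_k/(dx)$. Under FCFS, deleting jobs delays no other
job. Starting empty, server $k$ therefore always holds a subset of the jobs of
the $M|G|1$ queue which admits all its candidates, and it has no more work.
These $M|G|1$ queues are independent. We mark their variables by a prime. For
those which are stable, the comparison passes to the steady state.

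\subsection{Exponential requirements}

Let $F$ be exponential with unit mean. The queue lengths then form a Markov
chain with bounded rates, whose generator we denote by $\mathcal L$. Balancing
the crossings of a level gives
\begin{equation}
C_k\,\bP{Q_k=n+1}=\bE{\alpha_k\ind{Q_k=n}},\qquad n\ge0 .
\label{eq:cross}
\end{equation}
We use Foster's criterion and the following comparison theorem
\citep[Theorem 14.3.7, after uniformization]{MT}: if the chain is positive
recurrent and $V,f,h\ge0$ satisfy $\mathcal LV\le-f+h$, then
$\bE{f}\le\bE{h}$ in steady state.

Suppose that for some $\rho<1$,
\begin{equation}
\lambda\binom{|A|}{d}\Big/\binom Kd\le\rho\sum_{k\in A}C_k
\qquad\mbox{for every set $A$ of servers}.
\label{eq:sub}
\end{equation}
This is the subcriticality condition of \citet{FC}. In state $q$, a job joins
the set $\{k:q_k\ge n\}$ exactly when its sample lies in that set. Summing
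(\ref{eq:sub}) over these sets for $n\ge1$ yields
$\sum_k\alpha_kq_k\le\rho\sum_kC_kq_k$. The drift of $\sum_kq_k(q_k+1)/2$ is
thus at most $\lambda-(1-\rho)\sum_kC_kq_k$. Hence the system is stable and
\begin{equation}
\sum_{k=1}^KC_k\bE{Q_k}\le\frac{\lambda}{1-\rho}.
\label{eq:quad}
\end{equation}

\section{An auxiliary result}
\label{sec:aux}

The gain does not depend on the units of work and time. In this section, in
Sections~\ref{sec:upper} and~\ref{sec:backlog}, and in Appendix A we therefore
assume
\[
\bE{\sigma}=1,\qquad 1\le C_1\le\cdots\le C_K\le\kappa,\qquad R(\lambda)<\infty,
\]
with $F$ otherwise arbitrary. The gain is $g=R_0/R(\lambda)=x\Gamma/N$. From
(\ref{eq:little}) we have $\sum_kC_ku_k=\lambda$ and $C_ku_k\ge x(1-u_k)$, so
that
\begin{equation}
x\le\kappa,\qquad N\ge\frac\lambda\kappa,\qquad u_k\ge\frac{x}{x+C_k}.
\label{eq:basic}
\end{equation}
The next lemma shows that any gain beyond order $\kappa^{1-1/d}$ is due to the
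$d-1$ slowest servers.

\begin{lemma}
\label{lem:aux}
We have $g\le1+x$ and
\begin{equation}
g\le3d\,\kappa^{1-1/d}+\frac xN\sum_{k=1}^{d-1}\frac1{C_k}.
\label{eq:aux}
\end{equation}
\end{lemma}

\begin{proof}
Since $x+C_k\le(1+x)C_k$, summing the bounds on $u_k$ gives
$N\ge x\Gamma/(1+x)$. This is the first claim.

For the second, write $gN=\sum_kx/C_k$. If $C_k\ge x$ then $x/C_k\le2u_k$, so
these servers contribute at most $2N$. The remaining servers are
$1,\ldots,m$ for some $m\ge0$. Each has $u_k\ge1/2$, whence $m\le2N$.

Let $k\ge d$ and $i=k-d+1$. The first $k$ servers process every job whose
sample lies among them. Therefore
\[
kC_k\ge\lambda\binom kd\Big/\binom Kd\ge kx\left(\frac iK\right)^{d-1}.
\]
So $x/C_k$ is at most $(K/i)^{d-1}$, and it is also at most $x$. The geometric
mean of these bounds with weights $1/d$ and $1-1/d$ is $(\lambda/i)^{1-1/d}$.
It follows that
\[
\sum_{k=d}^m\frac x{C_k}\le d\,\lambda^{1-1/d}m^{1/d}
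\le d\,(\kappa N)^{1-1/d}(2N)^{1/d}\le2d\,\kappa^{1-1/d}N .
\]
Adding the contributions proves (\ref{eq:aux}).
\end{proof}

\section{Two upper bounds}
\label{sec:upper}

By (\ref{eq:basic}) we have $x/N\le\kappa/K$. Lemma~\ref{lem:aux} thus gives a
first bound,
\begin{equation}
G_d(K,\kappa)\le3d\,\kappa^{1-1/d}+(d-1)\frac\kappa K .
\label{eq:upper1}
\end{equation}
For small $K$ we must also count the jobs held by the slow servers. Write
$L=\log\kappa$. The following lemma is proved in Section~\ref{sec:backlog}.

\begin{lemma}
\label{lem:backlog}
For every $\eta>0$ there are $c$ and $\kappa_0$, depending only on $d$ and
$\eta$, with the following property. If $\kappa\ge\kappa_0$, $K\le L$ and
$g\ge\kappa/L$, then every server with $C_k\le L^2$ satisfies
\[
\frac{x}{\bE{Q_k}}\le\left((1+\eta)(d-1)^2\log K+c\right)\frac\kappa L .
\]
\end{lemma}

We deduce that, with a larger $c=c(d,\eta)$,
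\begin{equation}
G_d(K,\kappa)\le\left((1+\eta)(d-1)^2\log K+c\right)\frac{\kappa}{\log\kappa},
\qquad K\ge d,\quad\kappa\ge2 .
\label{eq:upper2}
\end{equation}
Indeed, (\ref{eq:upper1}) covers the cases $\kappa<\kappa_0$ and $K>L$, and
there is nothing to prove if $g<\kappa/L$. In the remaining case use
(\ref{eq:aux}), whose first term is $O(\kappa/L)$. The servers $k<d$ with
$C_k>L^2$ contribute at most $d\kappa/L^2$. If the other servers $k<d$ form a
non-empty set $A$, they contribute at most
\[
\frac{x|A|}{\sum_{k\in A}\bE{Q_k}}\le\max_{k\in A}\frac{x}{\bE{Q_k}},
\]
and Lemma~\ref{lem:backlog} applies.

\section{The case of fewer than $d$ slow servers}
\label{sec:few}

In this section and the next, $F$ is exponential with unit mean. There are $m$
{\em slow} servers of capacity $1$ and $K-m$ {\em fast} servers of capacity
$\kappa\ge2$. As $\Gamma\ge m$, the gain satisfies $g\ge xm/N$.

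\begin{lemma}
\label{lem:few}
Let $1\le m\le d-1$, $0<\rho<1$ and $\lambda=\rho(K-m)\kappa$. There are a
constant $c$ and a non-negative sequence $\varepsilon_K\to0$, depending only on
$d$ and $\rho$, such that for all $K\ge d$,
\begin{equation}
g\ge\rho\left(1-\frac mK\right)\kappa
\left(\frac{(1+\varepsilon_K)\log\kappa}{(d-1)(d-m)\log K}
+c\log K+\frac{\rho K}{m(1-\rho)}\right)^{-1}.
\label{eq:few}
\end{equation}
\end{lemma}

\begin{proof}
For $0\le j\le K-m$ we have
\begin{equation}
\lambda\binom{j+m}{d}\Big/\binom Kd\le\rho\kappa j .
\label{eq:j}
\end{equation}
Indeed, the ratio of binomial coefficients is either zero or the product of the
factors $(j+m-i)/(K-i)\le1$ over $0\le i<d$, and the factor with $i=m$ is
$j/(K-m)$. Hence (\ref{eq:sub}) holds. By (\ref{eq:quad}), the fast servers
together hold at most $\rho K/(1-\rho)$ jobs on average. It remains to show
that each slow server $k$ satisfies
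\begin{equation}
\bE{Q_k}\le\frac{(1+\varepsilon_K)\log\kappa}{(d-1)(d-m)\log K}+c\log K .
\label{eq:slowmean}
\end{equation}

Let $Y_n$ be the number of fast servers holding at least $n$ jobs. Put
$z=\rho^{-1/2}$ and $n_0=\log(K/(1-\sqrt\rho))/\log z$. In Appendix B we show
that
\begin{equation}
\bP{Y_n\ge j}\le z^{-j(n-n_0)},\qquad j\ge1,\quad n\ge0 .
\label{eq:Y}
\end{equation}
Every sample contains at least $d-m$ fast servers. Summing (\ref{eq:cross})
over the levels from $n$ upwards therefore gives
\begin{equation}
\bP{Q_k>n}\le K\kappa\,\bP{Y_n\ge d-m}.
\label{eq:slowtail}
\end{equation}
These two bounds yield $\bE{Q_k}=O(\log(K\kappa))$. This proves
(\ref{eq:slowmean}) for any finite set of values of $K$, by taking the
corresponding $\varepsilon_K$ large.

Now put $J=\lceil(\log K)^2\rceil$ and $\theta=(J+d)^d/K^{d-1}$, and let $K$ be
large enough that $\theta\le1/2$. Consider the excess
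\[
Z_n=\sum_{l\ \mathrm{fast}}(Q_l-n)^+ .
\]
When positive, it decreases at rate at least $\kappa$. It increases only if the
sample consists of slow servers and of fast servers holding at least $n$ jobs.
When $Y_n<J$ this happens at rate at most $\lambda((J+d)/K)^d\le\kappa\theta$,
and in any state at rate at most $K\kappa$. Balancing the crossings of all
levels from $i$ upwards, we get
\[
\bP{Z_n\ge i+1}\le\theta\,\bP{Z_n\ge i}+K\,\bP{Y_n\ge J}.
\]
Hence $\bP{Z_n\ge i}\le\theta^i+2K\bP{Y_n\ge J}$. Since $Y_{n+i}\ge d-m$
implies $Z_n\ge(d-m)i$, it follows from (\ref{eq:Y}) and (\ref{eq:slowtail})
that
\[
\bP{Q_k>n+i}\le K\kappa\,\theta^{(d-m)i}+2K^2\kappa\,z^{-J(n-n_0)} .
\]
With
\[
i_\star=\left\lceil\frac{\log(K\kappa)}{(d-m)\log(1/\theta)}\right\rceil,
\qquad
n_\star=\left\lceil n_0+\frac{\log(2K^2\kappa)}{J\log z}\right\rceil,
\]
we obtain $\bP{Q_k>n_\star+i_\star+2s}\le2^{-s}+z^{-s}$ for all integers
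$s\ge0$. Thus $\bE{Q_k}\le n_\star+i_\star+O(1)$. As $K\to\infty$ we have
$\log(1/\theta)\sim(d-1)\log K$, $J/\log K\to\infty$ and $n_0=O(\log K)$. This
proves (\ref{eq:slowmean}).
\end{proof}

\section{The case of many slow servers}
\label{sec:many}

\begin{lemma}
\label{lem:many}
If $K\ge\kappa^{1/d}$, then $G_d(K,\kappa)\ge\kappa^{1-1/d}/(d\,4^d)$.
\end{lemma}

\begin{proof}
Take $m=\lceil K\kappa^{-1/d}\rceil$ and $f=m/K$, so that
$\kappa^{-1/d}\le f\le\min(1,2\kappa^{-1/d})$. Choose $x=f^{1-d}/(2d)$, and
note that $dx/\kappa\le f/2$. Samples lying within a set of $s$ slow and $j$
fast servers occur at rate at most
\[
jdx+\lambda(s/K)^d\le\frac{j\kappa}{2}+\frac{s}{2d}.
\]
So (\ref{eq:sub}) holds with $\rho=1/2$, and $N$ is finite.

By Section~\ref{subsec:dom}, the fast queues are dominated by independent
$M|M|1$ queues of load at most $f/2$, hence of mean at most $f$. Together they
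hold at most $m$ jobs on average.

Let $N_{\rm slow}$ be the mean number of jobs at the slow servers, and let
$\Sigma$ be an independent sample. Multiplying (\ref{eq:cross}) by $n$ and
summing, we find
\[
N_{\rm slow}\le m+\sum_{k\ \mathrm{slow}}\bE{\alpha_kQ_k}
\le m+\lambda\,\bE{\min_{k\in\Sigma}Q_k}.
\]
The sample is entirely slow with probability at most $f^d$. In that case we
bound the minimum by the average, which has mean $N_{\rm slow}/m$. The sample
contains exactly $i\ge1$ fast servers with probability at most
$\binom di f^{d-i}$. In that case we bound the minimum by the product of the
$i$ fast queue lengths, which has mean at most $f^i$. Since
$\lambda f^d=m/(2d)\le m/4$, we obtain
\[
N_{\rm slow}\le m+\frac{N_{\rm slow}}4+2^{d-2}m .
\]
Therefore $N\le m+N_{\rm slow}\le2^dm$, and
$g\ge2^{-d}x\ge\kappa^{1-1/d}/(d\,4^d)$.
\end{proof}

\section{A proof of Propositions \ref{prop:order} and \ref{prop:sharp}}
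\label{sec:combine}

By (\ref{eq:upper1}) and (\ref{eq:upper2}), the ratio $\kappa/G_d(K,\kappa)$ is
at least a constant multiple of each of $\min(K,\kappa^{1/d})$ and
$\log\kappa/\log K$, hence of their sum. This is the upper bound in
Proposition~\ref{prop:order}. The lower bound follows from Lemma~\ref{lem:few}
with $m=1$ and $\rho=1/2$ when $K\le\kappa^{1/d}$, and from
Lemma~\ref{lem:many} otherwise.

For (\ref{eq:smallK}), the upper bound is (\ref{eq:upper2}) with $\eta$
arbitrarily small. For the lower bound take $m=1$ and a fixed $\rho$ in
(\ref{eq:few}). The first of the three terms dominates, so
$g\ge(\rho-o(1))(d-1)^2\kappa\log K/\log\kappa$. Then let $\rho\uparrow1$.

For (\ref{eq:midK}), the upper bound is (\ref{eq:upper1}). For the lower bound
take $m=d-1$ in (\ref{eq:few}). Now the third term dominates, so
$g\ge(1-\rho-o(1))(d-1)\kappa/K$. Then let $\rho\downarrow0$.

Finally, the upper bound in (\ref{eq:sup}) follows from (\ref{eq:upper2}) when
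$K\le\log\kappa$ and from (\ref{eq:upper1}) when $K>\log\kappa$. The lower
bound is (\ref{eq:smallK}) with
$K=\lfloor\log\kappa/(\log\log\kappa)^2\rfloor$. \qed

\section{A proof of Lemma \ref{lem:backlog}}
\label{sec:backlog}

We show that a slow server whose queue were often short would receive more jobs
than it can process. To do so we let a burst of arrivals meet a run of long
services. A similar device gives tail lower bounds in
\citet[Proposition 3.1]{BLP}. Here the estimate must have the right exponent
and be uniform in $F$.

Fix $0<\varepsilon<1$. Implied constants depend only on $d$ and $\varepsilon$,
and $\kappa$ is large. Put
\[
\rho=\frac x\kappa,\qquad p=\left(\frac{\rho}{8d}\right)^{2^d},\qquad
\delta=\frac p{2d}.
\]
Since $\kappa/L\le g\le1+x$, we have $1/(2L)\le\rho\le1$. Thus $1/p$ and
$1/\delta$ are at most $L^{O(1)}$.

\subsection{Finding a scale for the requirements}

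Let $\xi_l$ be the residual work of the job in service at server $l$, and let
$H(s)=\bE{\min(\sigma,s)}$. This is a continuous distribution function. Server
$l$ serves jobs at rate $C_lu_l$, and each spends a time $\min(\sigma,s)/C_l$
in service with residual work at most $s$. Hence
\begin{equation}
\bP{Q_l>0,\ \xi_l\le s}=u_lH(s),\qquad s\ge0 .
\label{eq:res}
\end{equation}
In Appendix A we deduce that, for every set $S$ of $d$ servers,
\begin{equation}
\bP{Q_l>0\mbox{ for all }l\in S}\ge p .
\label{eq:busy}
\end{equation}

Choose $b$ with $H(b)=\delta$, so that $b\ge\delta$. By (\ref{eq:res}) and
(\ref{eq:busy}), with probability at least $p-d\delta=p/2$ an arriving job
finds all its sampled servers busy with residual work above $b$. It follows
that $R(\lambda)\ge pb/(2\kappa)$. But $R(\lambda)=R_0/g\le L/\kappa$, so
$b\le2L/p$.

We claim that some $t\in[1,2b/\delta]$ satisfies
\begin{equation}
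\bP{\sigma>t\delta/2}\ge t^{-2}.
\label{eq:scale}
\end{equation}
Otherwise we would have
\[
\delta=H(b)=\frac\delta2\int_0^{2b/\delta}\bP{\sigma>t\delta/2}\,dt
<\frac\delta2\left(1+\int_1^\infty\frac{dt}{t^2}\right)=\delta .
\]
Fix such a $t$, and note that $t\le L^{O(1)}$.

\subsection{Forcing an arrival at the slow server}

Let $C_k\le L^2$, and fix a set $S$ of $d$ servers containing $k$. For an
integer $n\ge1$ put
\[
\ell=\lceil\varepsilon n\rceil,\qquad h=\frac{\ell\delta}{2\kappa},\qquad
M=(d-1)(n+\ell)+1 .
\]
In the stationary system, with requirements drawn from the servers' lists, the
following three events are independent.
\begin{itemize}
\item[$E_1$:] Server $k$ holds fewer than $n$ jobs at time $0$.
\item[$E_2$:] For each other server in $S$, the first $\lceil\ell/t\rceil$
entries of its list not yet used at time $0$ all exceed $t\delta/2$.
\item[$E_3$:] At least $M$ jobs with sample $S$ arrive during $(0,h]$.
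\end{itemize}
On $E_2$ the entries in question add up to more than $\kappa h$ at each of
these servers. Each therefore has at most $\lceil\ell/t\rceil\le\ell$
departures during $(0,h]$, counting the job in service at time $0$.

If all three events occur, some job joins server $k$ during $(0,h]$. For if
not, each of the $M$ jobs joins another server of $S$ which holds fewer than
$n$ jobs at that moment. A server with at most $\ell$ departures can accept at
most $n+\ell$ such jobs, and $M>(d-1)(n+\ell)$. The mean number of jobs joining
server $k$ during $(0,h]$ is $C_ku_kh$, so we have proved that
\begin{equation}
\bP{Q_k<n}\,\bP{E_2}\,\bP{E_3}\le L^2h .
\label{eq:force}
\end{equation}

\subsection{Completing the estimate}

By (\ref{eq:scale}) and the inequality $2\log t\le t$,
\[
\bP{E_2}\ge t^{-2(d-1)(\ell/t+1)}\ge t^{-2d}e^{-M}.
\]
The number of jobs counted in $E_3$ is Poisson with mean
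$\mu=\lambda h/\binom Kd\ge\rho\delta\ell K^{1-d}/2$. Requiring one of them in
each of $M$ equal parts of $(0,h]$, and using $M\le2d\ell/\varepsilon$, we get
\[
\bP{E_3}\ge\left(1-e^{-\mu/M}\right)^M\ge\left(1+\frac M\mu\right)^{-M}
\ge\left(\frac{5dK^{d-1}}{\varepsilon\rho\delta}\right)^{-M}.
\]
Now (\ref{eq:force}) becomes
\[
\bP{Q_k<n}\le L^2h\,t^{2d}e^{M\Lambda}
\qquad\mbox{with}\qquad
\Lambda=1+\log\frac{5dK^{d-1}}{\varepsilon\rho\delta}.
\]
Since $K\le L$, we have $1\le\Lambda=O(\log L)$. Choose
\[
n=\left\lfloor\frac{(1-\varepsilon)L}{(1+\varepsilon)(d-1)\Lambda}\right\rfloor ,
\]
which tends to infinity with $\kappa$, uniformly over the systems considered.
Then $h\le L/\kappa$. Also $M\le(1+\varepsilon)(d-1)n+d$, so
$M\Lambda\le(1-\varepsilon)L+d\Lambda$. Hence
$\bP{Q_k<n}\le L^{O(1)}\kappa^{-\varepsilon}$, and for large $\kappa$,
\[
\bE{Q_k}\ge\frac{(1-\varepsilon)^3L}{(d-1)\Lambda},
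\qquad\mbox{that is,}\qquad
\frac{x}{\bE{Q_k}}\le\frac{(d-1)\rho\Lambda}{(1-\varepsilon)^3}\cdot\frac\kappa L .
\]
Finally, $\delta$ is a constant times a power of $\rho$, and
$\rho\log(1/\rho)\le1$. Therefore $\rho\Lambda\le(d-1)\log K+O(1)$. The lemma
follows on taking $(1-\varepsilon)^{-3}=1+\eta$. \qed

\section{A proof of Proposition \ref{prop:any}}
\label{sec:order}

\subsection{A family of systems}
\label{subsec:family}

Fix finitely many pairs $(w_j,\beta_j)$ of positive numbers, and put
$\varepsilon=K^{-1/2}$ with $K$ large. Server $1$ has capacity $\varepsilon$.
The other servers, called fast, have capacity $1$. With probability
$\pi_j=w_j\varepsilon^3/\beta_j$ a job is {\em long of type $j$}, and its
requirement is exponential with mean $b_j=\beta_j/\varepsilon^2$. All other
jobs are {\em short}, with exponential requirements of unit mean. The next
lemma is proved in Section~\ref{sec:expansion}.

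\begin{lemma}
\label{lem:expansion}
For $d=2$ and each fixed $y>0$, as $K\to\infty$,
\[
R(y/\varepsilon)=\bE{\sigma}
+\varepsilon\left(\frac1{1+y}+\sum_jw_j\frac{\beta_jy^2}{1+\beta_jy^2}\right)
+o(\varepsilon).
\]
\end{lemma}

\subsection{Choosing the weights}

Consider the vectors of $\mathbb R^n$ given by
\[
v=\left(\frac1{1+\lambda_i}\right)_{i\le n},\qquad
\varphi(\beta)=\left(\frac1{1+\beta\lambda_i^2}\right)_{i\le n},\quad\beta>0 .
\]
An elementary integration shows that
\begin{equation}
v=\frac2\pi\int_0^\infty\varphi(t^2)\,\frac{dt}{1+t^2}.
\label{eq:mix}
\end{equation}
We claim that $v$ is interior to the convex cone of finite non-negative
combinations of the $\varphi(\beta)$. If not, there is a vector $a\ne0$ with
$a\cdot v\le0$ and $a\cdot\varphi(\beta)\ge0$ for all $\beta>0$. By
(\ref{eq:mix}) and continuity, $a\cdot\varphi(\beta)$ then vanishes for all
$\beta>0$. This is impossible, since the coordinates of $\varphi$ are rational
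functions with distinct poles.

For some $\delta>0$ we may therefore write
$v-\delta(1,2,\ldots,n)=\sum_jw_j\varphi(\beta_j)$, with finitely many positive
$w_j$. For these parameters Lemma~\ref{lem:expansion} gives
\[
R(\lambda_i/\varepsilon)=\bE{\sigma}+\varepsilon\sum_jw_j+\varepsilon\delta i
+o(\varepsilon),\qquad i=1,\ldots,n .
\]
These values increase with $i$ when $K$ is large, and the loads are
$O(\varepsilon)$. Multiplying all capacities and arrival rates by $\varepsilon$
preserves the loads and the order of the response times. \qed

\section{A proof of Lemma \ref{lem:expansion}}
\label{sec:expansion}

Here $\lambda=y/\varepsilon$ and $x=y\varepsilon$, while
$\bE{\sigma}=1+O(\varepsilon)$ and $\bE{\sigma^2}=O(1/\varepsilon)$. Stability
for large $K$ is checked in Appendix C. By Little's law it suffices to show
that
\begin{equation}
N=\lambda\bE{\sigma}+\frac y{1+y}
+\sum_jyw_j\frac{\beta_jy^2}{1+\beta_jy^2}+o(1).
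\label{eq:Ngoal}
\end{equation}
For $d=2$ the joining rates are
\begin{equation}
\alpha_k=\gamma\sum_{l\ne k}\left(\ind{Q_l\ge Q_k}+\ind{Q_l>Q_k}\right),
\qquad\gamma=\frac x{K-1}\sim y\varepsilon^3 .
\label{eq:alpha2}
\end{equation}
Given the queue lengths and the types in service, the residual requirements are
exponential and the waiting jobs have distribution $F$.

\subsection{Preliminary bounds}

The fast servers are dominated by independent $M|G|1$ queues with arrival rate
$2x$. The Pollaczek--Khinchine formulas give
\[
\bE{U_k'}=\frac{x\bE{\sigma^2}}{1-2x\bE{\sigma}}=O(1),\qquad
\bP{Q_k'\le1}=\frac{1-2x\bE{\sigma}}{\bE{e^{-2x\sigma}}}=1-O(\varepsilon^2),
\]
where we used $\bE{e^{-2x\sigma}}=(1+2x)^{-1}+O(\varepsilon^3)$. By Little's
law $\bE{Q_k'}=O(\varepsilon)$, and the mean number of long jobs in such a
queue is $2x\sum_j\pi_j(\bE{U_k'}+b_j)=O(\varepsilon^2)$.

Among the fast servers, let $B$ count those which are busy, let $D$ count those
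holding at least two jobs, and let $X_j$ count those whose only job is of type
$j$. Each count is dominated by a binomial variable. As $K=\varepsilon^{-2}$,
it follows that
\begin{equation}
\varepsilon B,\ D\mbox{ and }X_j
\mbox{ have moments of every order bounded uniformly in }K .
\label{eq:moments}
\end{equation}

\subsection{The slow server}

By (\ref{eq:alpha2}), $\alpha_1$ differs from $x\ind{Q_1=0}$ by at most
$2\gamma B$. So (\ref{eq:little}) gives
$\varepsilon u_1/\bE{\sigma}=x(1-u_1)+O(\varepsilon^2)$, whence
$u_1\to y/(1+y)$.

Let $A$ be the event that server $1$ is serving a long job. Its probability is
$u_1\sum_j\pi_jb_j/\bE{\sigma}=O(\varepsilon)$. The last identity in
(\ref{eq:little}) yields
\begin{equation}
\bE{(Q_1-1)^+}\le O(\varepsilon^{-1})\,\bE{\alpha_1Q_1}
+O(\varepsilon^{-3})\,\bE{\alpha_1\ind{A}} .
\label{eq:slowwait}
\end{equation}
By (\ref{eq:alpha2}) we have $\alpha_1Q_1\le2\gamma\sum_{l\ge2}Q_l$, which has
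mean $O(\varepsilon^2)$. For the second term we distinguish two cases. At most
one job joins a server while a given long job is alone there, so
\[
\bE{\alpha_1\ind{A,\ Q_1=1}}\le2x\sum_j\pi_j=O(\varepsilon^4).
\]
When $Q_1\ge2$ we have $\alpha_1\le2\gamma D$. The Cauchy--Schwarz inequality
and (\ref{eq:moments}) then give
$\bE{\alpha_1\ind{A,\ Q_1\ge2}}=O(\varepsilon^{7/2})$. So the right side of
(\ref{eq:slowwait}) tends to zero, and $\bE{Q_1}\to y/(1+y)$.

\subsection{The fast servers}

Conservation of work gives $\bE{B}=\lambda\bE{\sigma}-\varepsilon u_1$. The
mean number of jobs waiting at the fast servers is
$\sum_{k\ge2}\bE{\alpha_kU_k}$, which we split according to the value of $Q_k$.

If $Q_k\ge2$, then $\alpha_k\le2\gamma(1+\sum_{l\ne1,k}\ind{Q_l'\ge2})$. This
bound has mean $O(\varepsilon^3)$ and is independent of $U_k'\ge U_k$. Such
terms contribute $O(K\varepsilon^3)=O(\varepsilon)$ in total.

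If $Q_k=1$, then $\alpha_k$ equals
\[
\alpha=\gamma\left(B-1+D+\ind{Q_1\ge1}+\ind{Q_1\ge2}\right).
\]
The servers whose only job is short contribute at most
$\gamma\bE{B(B+D+1)}=O(\varepsilon)$. Collecting terms, we find
\begin{equation}
N=\lambda\bE{\sigma}+\frac y{1+y}+\sum_j\bE{b_j\alpha X_j}+o(1).
\label{eq:Nsplit}
\end{equation}

A server counted by $X_j$ ceases to be counted at rate $\alpha+1/b_j$. Each job
of type $j$ increases $X_j$ at most once, and it does so if it joins an idle
fast server. It fails to join one only if its sample contains server $1$ or two
busy fast servers, which has probability $O(\varepsilon^2)$. Balancing the
upward and downward jumps of $X_j$ gives
\begin{equation}
\bE{(1+b_j\alpha)X_j}=b_j\lambda\pi_j\left(1-O(\varepsilon^2)\right)=yw_j+o(1).
\label{eq:Xbalance}
\end{equation}
In particular $N=\lambda\bE{\sigma}+O(1)$ by (\ref{eq:Nsplit}).

It remains to find the limit of $b_j\alpha$. Let $B_\infty$ count the jobs
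whose time since arrival is smaller than their requirement. This is the
population of an $M|G|\infty$ queue, so it is Poisson with mean
$\lambda\bE{\sigma}$. No capacity exceeds $1$, so all these jobs are still
present. Thus both $B$ and $B_\infty$ are at most $\sum_kQ_k$, and
\[
\bE{|B-B_\infty|}\le\left(N-\bE{B}\right)+\left(N-\bE{B_\infty}\right)=O(1).
\]
Hence $\varepsilon B\to y$ in probability. By (\ref{eq:moments}),
$b_j\alpha\to\beta_jy^2$ in mean square, and therefore
$\bE{b_j\alpha X_j}=\beta_jy^2\bE{X_j}+o(1)$. Now (\ref{eq:Xbalance}) gives
$\bE{X_j}\to yw_j/(1+\beta_jy^2)$, and (\ref{eq:Nsplit}) becomes
(\ref{eq:Ngoal}). \qed

\section{A proof of Proposition \ref{prop:jsq}}
\label{sec:jsq}

Choose units so that $\bE{\sigma}=1$, server $1$ has capacity $1/\kappa$, and
the $r=K-1$ fast servers have capacity $1$. We take $1/\kappa\le\lambda\le1/2$,
so that (\ref{eq:sub}) holds. Implied constants do not depend on $\lambda$ or
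$\kappa$.

Let $T$ be the total number of jobs at the fast servers. It increases at rate
at most $\lambda$ and, when positive, decreases at rate at least $1$. Hence
$\bP{T\ge i}\le\lambda^i$.

\subsection{The distribution of the slow queue}

Call a state {\em balanced} if the fast queue lengths differ by at most one,
and let $e_i$ be the probability that $T=i$ and the state is not balanced.
Under JSQ, arrivals preserve balance. Comparing the flows out of and into this
event gives $e_i\le\lambda e_{i-1}+r\lambda^{i+1}$. As $e_0=0$, we get
$e_i=O(\lambda^{i+1})$ for each $i$.

Fix $j\ge0$, and let $a_i$ be the probability that $Q_1=j$, $T=i$ and the state
is balanced. For $1\le i\le rj$ this event is left at rate
$\min(i,r)+O(\lambda)$. In a balanced state with $T=i-1$ some fast queue is
shorter than $j$, so arrivals in such states with $Q_1=j$ produce an inflow
$\lambda a_{i-1}$. All other inflows come from an arrival in an unbalanced
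state with $T=i-1$, from a departure with $T=i+1$, or from a change of $Q_1$
with $T=i$. Each of these is $O(\lambda^{i+1})$. Therefore
\[
\min(i,r)\,a_i=\lambda a_{i-1}+O(\lambda^{i+1}),\qquad
a_0=\bP{Q_1=j}+O(\lambda).
\]
When $Q_1=j$, a job can join server $1$ only if all fast queues equal $j$, in
which case it does so with probability $1/K$, or if $T>rj$. So (\ref{eq:cross})
gives
\begin{equation}
\bP{Q_1=j+1}=\gamma_j\,\kappa\lambda^{rj+1}\left(\bP{Q_1=j}+O(\lambda)\right),
\qquad\gamma_j=\frac1K\prod_{i=1}^{rj}\frac1{\min(i,r)} .
\label{eq:step}
\end{equation}
It also gives the tail bound
\begin{equation}
\bP{Q_1>j}\le\kappa\lambda\,\bP{T\ge rj}\le\kappa\lambda^{rj+1}.
\label{eq:steptail}
\end{equation}

\subsection{One rise on each scale}

Fix an integer $n\ge1$ and a number $y>0$. Define $\lambda$ by
$\gamma_n\kappa\lambda^{rn+1}=y$, and let $\kappa\to\infty$. Then $\lambda\to0$
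and $\kappa\lambda\to\infty$. By (\ref{eq:step}), $\bP{Q_1=j}\to0$ for $j<n$,
and $\bP{Q_1=n+1}=y\bP{Q_1=n}+o(1)$. By (\ref{eq:steptail}),
$\sum_{j>n}\bP{Q_1>j}\to0$. Since $\bE{T}\to0$, we conclude that
$N\to n+y/(1+y)$. Equivalently,
\begin{equation}
R(\lambda)\sim(\gamma_n\kappa)^{1/(rn+1)}\psi_n(y),\qquad
\psi_n(y)=y^{-1/(rn+1)}\left(n+\frac y{1+y}\right).
\label{eq:psi}
\end{equation}
At $y=2/3$ we have
\[
\frac{y\psi_n'(y)}{\psi_n(y)}=\frac6{25n+10}-\frac1{rn+1}>0,
\]
because $r\ge5$. Pick $y_n>2/3$ with $\psi_n(y_n)>\psi_n(2/3)$. For
$n=1,\ldots,M$, let $\lambda_{2n-1}$ and $\lambda_{2n}$ be the rates which
correspond to $y=2/3$ and $y=y_n$. By (\ref{eq:psi}),
$R(\lambda_{2n-1})<R(\lambda_{2n})$ for large $\kappa$. These two rates are of
order $\kappa^{-1/(rn+1)}$, and their response times are of order
$\kappa^{1/(rn+1)}$. Hence, for large $\kappa$ and $n<M$, we also have
$\lambda_{2n}<\lambda_{2n+1}$ and $R(\lambda_{2n})>R(\lambda_{2n+1})$. \qed

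\section*{Appendix A: A proof of (\ref{eq:busy})}

List the servers of $S$ as $l_1,\ldots,l_d$. Let $A_j$ be the event that the
first $j$ of them are busy, and put $p_j=\bP{A_j}$. By (\ref{eq:basic}),
$p_1\ge\rho/2$.

Let $j<d$. On $A_j\setminus A_{j+1}$, jobs join the idle server $l_{j+1}$ at
rate at least $x$. A job of requirement $\sigma$ which does so makes $A_{j+1}$
hold for a time of at least $\min(\sigma,\xi_{l_1},\ldots,\xi_{l_j})/\kappa$.
This interval lies within the job's own service, so the intervals of different
jobs are disjoint. Averaging over $\sigma$, we obtain
\[
p_{j+1}\ge\rho\,\bE{\ind{A_j\setminus A_{j+1}}\min_{i\le j}H(\xi_{l_i})}.
\]
As $H$ is continuous, (\ref{eq:res}) gives $\bP{Q_l>0,\ H(\xi_l)\le s}\le s$
for $0\le s\le1$. By a union bound,
\[
p_{j+1}\ge\rho\int_0^1(p_j-p_{j+1}-js)^+\,ds=\frac{\rho\,(p_j-p_{j+1})^2}{2j}.
\]
Either $p_{j+1}\ge p_j/2$ or $p_j-p_{j+1}\ge p_j/2$. In both cases
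$p_{j+1}\ge\rho p_j^2/(8d)$. Induction now gives
$p_j\ge(\rho/(8d))^{2^j-1}$, and so $p_d\ge p$. \qed

\section*{Appendix B: A proof of (\ref{eq:Y})}

We may assume that $j\le K-m$. In state $q$, let $V_j$ be the $j^{th}$
elementary symmetric polynomial in the numbers $z^{q_l}$, where $l$ ranges over
the fast servers, and let $V_0=1$. Write $v_l$ for the sum of the terms of
$V_j$ which involve server $l$. Then $\sum_lv_l=jV_j$, and $v_l\le V_{j-1}$
when $q_l=0$.

The difference $v_l-v_{l'}$ is a non-negative multiple of
$z^{q_l}-z^{q_{l'}}$. So $l\mapsto v_l$ is a non-negative combination of the
indicators of the sets $\{l\mbox{ fast}:q_l\ge n\}$, $n\ge0$. A job joins such
a set only if every fast server in its sample belongs to it. Applying
(\ref{eq:j}) to each set gives $\sum_l\alpha_lv_l\le\rho\kappa\,jV_j$. Since
$\rho z=\sqrt\rho$,
\[
\mathcal LV_j=(z-1)\sum_l\alpha_lv_l-\kappa\left(1-\frac1z\right)\sum_{l:\,q_l>0}v_l
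\le\kappa\left(1-\frac1z\right)\left(-(1-\sqrt\rho)\,jV_j+KV_{j-1}\right).
\]
The comparison theorem yields $\bE{V_j}\le z^{n_0}\bE{V_{j-1}}$, hence
$\bE{V_j}\le z^{jn_0}$. On the event $Y_n\ge j$ we have $V_j\ge z^{jn}$, and
Markov's inequality completes the proof. \qed

\section*{Appendix C: Stability of the systems of Section \ref{subsec:family}}

For large $K$ we have $2x\bE{\sigma}<1$. The dominating queues of the fast
servers then form a positive recurrent Markov chain. The epochs at which they
all become empty divide time into i.i.d.\ cycles of finite mean. At these
epochs the fast servers are empty too, and the queue length and type in service
at server $1$ form a Markov chain. Its empty state can be reached from every
state.

Let $\Xi$ be the number of candidates offered to the fast servers during a
cycle; it has finite mean. Suppose that the cycle starts with $Q_1=n\ge1$. A
job joins server $1$ only if some fast queue is at least as long. If this
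happens during the cycle, then $Q_1\le\Xi+1$ at its end. Otherwise $Q_1$ does
not increase, and it decreases if the job initially in service is completed.
That job is completed within the cycle with probability at least some $a>0$,
whatever its type. The mean increment of $Q_1$ over the cycle is therefore at
most
\[
-a+\bE{(\Xi+2-n)^+}.
\]
This is below $-a/2$ for large $n$, and the mean increment is bounded above in
every state. By Foster's criterion the whole system empties after a number of
cycles with finite mean. By Wald's identity the time this takes has finite mean
as well. \qed

\end{document}
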